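\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\setlist[enumerate]{label=(\textit{\roman*}),leftmargin=2em,itemsep=0.2em}

\title{Optimal Hilbert Distortion of Point Clouds\\ and Marked Persistence Diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernels and vectorizations replace the Wasserstein distance between persistence diagrams by a Hilbert distance. We determine how much this replacement must lose. Consider multisets of $n$ points in $\R^d$, or diagrams with at most $n$ points that each carry $d-2$ real marks. For every fixed $d\ge3$, the least distortion of an embedding of the $2$-Wasserstein distance into Hilbert space is $\exp(\Theta(\sqrt{\log n\log\log n}))$. The lower bound hides two distant expanders, built from flags of subspaces, in a recursive network of particles. The matching upper bound also holds for ordinary diagrams. There it yields a relative entropy that equals the squared Wasserstein distance up to a factor $n^{o(1)}$.
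\end{abstract}

\section{Introduction}

Persistence diagrams are naturally compared by optimal matchings, whereas statistical methods usually require vectors or probability measures on one fixed space. \citet{yj} address this mismatch with persistent cross entropy, and they bound its excess from above by a squared Wasserstein distance. Such a bound is only half of what one wants from a representation, since distant diagrams should also remain distant. The basic question is how well both requirements can be met at once.

For Hilbert-valued representations, the answer is measured by distortion. Multisets of $n$ points embed with finite distortion \citep{almgren}, and so do diagrams with at most $n$ points \citep{bg}. Other embeddings, and obstructions, appear in \citet{mv} and \citet{cb}. Sorted projections achieve distortion of order $n^2$ \citep{cco,dym} and cannot do better than order $\sqrt n$ \citep{dym}. For arbitrary maps and $d\ge3$, the construction of \citet{ann} gives a lower bound that is a power of $\log n$; see also \citet{bs}. The published bounds known to us thus leave the whole range between logarithmic and polynomial growth open.

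We close this gap for every fixed $d\ge3$. Write $\cC_n^d$ for the space of $n$-point multisets in $\R^d$, $\cD_n^d$ for the space of diagrams with at most $n$ points and $d-2$ marks, and $c_2$ for the least Hilbert distortion of $W_2$.

\begin{theorem}\label{thm:main}
There are constants $c>0$ and $C_d$ such that, for $d\ge3$, all large $n$, and $\mathcal M\in\{\cC_n^d,\cD_n^d\}$,
\[
\exp\bigl(c\sqrt{\log n\log\log n}\bigr)\le c_2(\mathcal M)\le\exp\bigl(C_d\sqrt{\log n\log\log n}\bigr).
\]
The upper bound also holds for $d=2$.
\end{theorem}

The main point is the lower bound, including its factor $\log\log n$. A recursion that loses a constant at each level would not reach it. We construct a graph of polynomial size that loses a power of $\log n$ at each level, and we prove that no embedding argument can be defeated more strongly. The same rate governs the $\ell_1$ distortion of edit distance \citep{or,openai}. Those proofs also balance a logarithmic loss per level against the number of levels, but we use none of their results.

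Section~\ref{sec:background} fixes notation. Section~\ref{sec:lower} constructs the obstruction, and Section~\ref{sec:upper} constructs the embedding. Section~\ref{sec:cons} returns to cross entropy and states what remains open. Proofs are collected in the appendices.

\section{Background and Setup}\label{sec:background}

\subsection{Clouds and Diagrams}

A cloud in $\cC_n^d$ is a tuple $x\in(\R^d)^n$ up to permutation, and $W_2(x,y)=\min_\sigma|x-\sigma y|$. A diagram in $\cD_n^d$ is a multiset of at most $n$ points $(b,\ell)\in\R^{d-1}\times(0,\infty)$. The coordinate $\ell$ is the persistence. The vector $b$ holds the birth and $d-2$ marks, such as a time stamp or a statistic of the feature. The case $d=2$ gives ordinary diagrams. For diagrams, $W_2^2$ is the least sum of squared displacements in a matching that may also use the diagonal $\{\ell=0\}$.

\subsection{Distortion and Two Auxiliary Maps}

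The number $c_2(\mathcal M)$ is the infimum of all $D$ for which some Hilbert-valued map satisfies $W_2\le\|\Psi(x)-\Psi(y)\|\le DW_2$. The Gaussian kernel gives, for each $s>0$, a $1$-Lipschitz \emph{truncation} $\mathsf T_s$ between Hilbert spaces with
\[
\mathsf T_s0=0,\qquad\|\mathsf T_su\|\le2s,\qquad\|\mathsf T_su-\mathsf T_su'\|^2\ge\tfrac12\min\{\|u-u'\|^2,s^2\}.
\]
We also use the Huber function $\phi(t)=t^2$ for $|t|\le\frac12$ and $\phi(t)=|t|-\frac14$ otherwise. It is convex, lies between $\frac12\min\{t^2,|t|\}$ and $\min\{t^2,|t|\}$, and satisfies $\phi(\lambda t)\le\max\{\lambda,\lambda^2\}\phi(t)$ for $\lambda>0$. Put $\phi_J(t)=\phi(Jt)/J$. The letters $c,C$ denote positive constants, which in the upper bound may depend on $d$.

\section{Hidden Expanders}\label{sec:lower}

\subsection{A Slowly Changing Cover}

We begin with a graph on which every function varies substantially at scale $R$, although small pieces of local information survive along every walk that is much longer than $R$.

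\begin{proposition}\label{prop:cover}
Let $b$ be a large odd integer, $R=b^2$ and $Q=\lfloor b^{7/3}\rfloor$. There are a multigraph $B$ on $N$ vertices, a finite set $\mathcal W$, and sets $S_v\subset\mathcal W$ of size $4b$ with the following properties.
\begin{enumerate}
\item $b^{100b^2}\le N\le b^{Cb^2}$, all degrees lie in $[b^5/4,2b^5]$, and each element of $\mathcal W$ lies in at most $N^{1/5}$ of the sets $S_v$.
\item A set containing a fraction $\alpha$ of the vertices is crossed by a fraction at least $c\alpha(1-\alpha)/R$ of the edges.
\item Along every walk of at most $Q$ steps, the sets $S_v$ have a common element.
\end{enumerate}
\end{proposition}
See Appendix~\ref{app:cover}. The ratio $Q/R\approx b^{1/3}$ is a power of $\log N$, and it will be the loss per level.

\subsection{The Graph of Views}

The next construction resembles the powering step of \citet{dinur}.

\begin{definition}
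The \textbf{graph of views} $G$ has vertices $(v,s)$ with $s\in\{\pm1\}^{S_v}$. For every edge $vv'$ of $B$, it joins $(v,s)$ to $(v',s')$ whenever $s$ and $s'$ agree on $S_v\cap S_{v'}$. For $\sigma\in\{\pm1\}^{\mathcal W}$, the vertices $(v,\sigma|_{S_v})$ span a copy $H_\sigma$ of $B$.
\end{definition}

By (\textit{iii}), a walk of at most $Q$ steps in $G$ preserves one sign. Hence $H_\sigma$ and $H_{-\sigma}$ are at distance greater than $Q$. A function that uses little information about $\sigma$, however, behaves as if their distance were only $R$. To state this, let $\sigma$ be uniform, let $\sigma^w$ be $\sigma$ with the sign at $w$ reversed, and put $\cN(\psi)=\sum_w\E(\psi(\sigma)-\psi(\sigma^w))^2$.

\begin{proposition}\label{prop:level}
Let $M=N^{4/5}$, $J>0$, $0<\epsilon\le1$ and $J'=J/(\epsilon M)$. Given $g:V(G)\to\R$, let $a(\sigma)$ be its average on $H_\sigma$. Let $\Gamma(\sigma)$ be the average of $\phi_{RJ'}(g(u)-g(u'))$ over the edges $uu'$ of $H_\sigma$ and $H_{-\sigma}$. For every real function $\psi$ of $\sigma$,
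\[
\E\Bigl[\psi^2\min\bigl\{\phi_J(a(\sigma)-a(-\sigma)),1/J'\bigr\}\Bigr]
\le CR\,\E[\psi^2\Gamma]+\frac{C\epsilon}{J}\bigl(\cN(\psi)+e^{-M/16}\E\psi^2\bigr).
\]
\end{proposition}
See Appendix~\ref{app:level}.

\subsection{A Recursive Network}

We connect two terminals to $H_\sigma$ and $H_{-\sigma}$ by gates that the particles themselves open and close. We then replace every edge of $G$ by a copy of the same device. After $h$ levels, moving a particle between the terminals costs $Q^h$. In a Hilbert image, it costs only about $(CR)^h$ times the squared distortion.

\begin{theorem}\label{thm:lower}
For every large odd $b$, some finite subset of $\cC_n^3$ with $n\le\exp(Cb^4\log b)$ has Hilbert distortion at least $\exp(cb^2\log b)$.
\end{theorem}
See Appendix~\ref{app:lower}. Adding fixed distant points increases $n$ without changing distances. Translating the clouds far from the diagonal turns them into diagrams. Theorem~\ref{thm:lower} therefore gives both lower bounds in Theorem~\ref{thm:main}.

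\section{Matching Embeddings}\label{sec:upper}

\subsection{Flattening Test Functions}

Fix a large $N\ge n$, unrelated to the $N$ of Section~\ref{sec:lower}. Write $A\lesssim A'$ for $A\le(\log N)^CA'$, and let $m=\lceil4\log_2N\rceil$. For $0\le k\le m$, let $V_k$ index the tensor-product cubic B-splines $\psi_v$, of mesh $r_v=2^{-k}$ and center $z_v$, that are nonzero somewhere on $[0,1]^d$. Put $V=\bigcup_kV_k$ and
\[
Ua=\sum_{v\in V}a_vr_v^2\psi_v,\qquad D_xa=\bigl(\nabla Ua(x_i)\bigr)_{i\le n}\in\R^{dn}.
\]
For a matrix $F$ with rows $F_v$ and a nonnegative weight $c$, define
\[
\|F\|_\infty=\max_v\|F_v\|_1,\qquad\|F\|_c^2=\sum_vc_v\|F_v\|_1^2,\qquad|c|=\sum_vc_v .
\]
We write $\|F\|$ when $c\equiv1$, and $\|F\|_2$ for the Frobenius norm. Vectors are matrices with one column.

\begin{proposition}\label{prop:flat}
Let $x\in([0,1]^d)^n$, and let $w$ be a positive weight with $|w|\ge N^{-7}$. There is a $V\times V$ matrix $S$ such that, for all $F$,
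\[
\|S\|_\infty\lesssim1,\qquad\|D_xS\|^2\lesssim|w|,\qquad\|(I-S)F\|_w+\|D_x(I-S)F\|\lesssim\|D_xF\|.
\]
\end{proposition}
Thus $S$ makes test functions nearly flat at the particles, and it barely changes those that are already flat. The proof, in Appendix~\ref{app:flat}, rests on the localization of electrical flows \citep{srs}.

\subsection{From Test Functions to an Embedding}

The matrix $S$ need not depend continuously on $x$. We smooth it along a Markov chain supplied by duality, in the spirit of \citet{ball}. We then sample test functions by a branching process and record their values as phases.

\begin{proposition}\label{prop:cube}
There is a Hilbert-valued map on the $n$-point clouds in $[0,1]^d$ with
\[
W_2(x,y)^2-N^{-2}\le\|\Psi(x)-\Psi(y)\|^2\le\exp\bigl(C\sqrt{\log N\log\log N}\bigr)W_2(x,y)^2 .
\]
\end{proposition}
The proof occupies Appendices~\ref{app:smooth} and~\ref{app:sample}. Appendix~\ref{app:glue} removes the restriction on scale and passes to diagrams, which completes the proof of Theorem~\ref{thm:main}.

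\section{Consequences}\label{sec:cons}

The entropy excess of \citet{yj} is bounded on $\cD_n^2$, so it cannot be comparable to $W_2^2$ on the whole space. A different relative entropy can.

\begin{corollary}
There are probability measures $P_X$ on one measurable space, indexed by $X\in\cD_n^d$, with
\[
e^{-C\sqrt{\log n\log\log n}}\,W_2(X,Y)^2\le\operatorname{KL}(P_X\Vert P_Y)\le W_2(X,Y)^2.
\]
For $d\ge3$, this is optimal up to the value of $C$ among Gaussian measures with a common covariance.
\end{corollary}
Indeed, for such measures twice the relative entropy is the squared Cameron--Martin distance between the means, and every separable Hilbert space arises in this way.

Three limitations remain. Our lower bound uses a nonplanar network, so it does not settle ordinary diagrams, where $d=2$. The embedding is obtained by duality, and we do not claim an efficient algorithm for it. Finally, the two constants in the exponent do not match.

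\subsection*{AI use statement}
This paper, including its proofs, was produced by an AI system. It has not been independently refereed.

\appendix
\section{Proofs for the Lower Bound}

\subsection{Proof of Proposition~\ref{prop:cover}}\label{app:cover}

\paragraph{Flags.}
Take a power of two $q\in[64b^4,128b^4]$ and put $s=40b$. Let $z=(z_1\subset\dots\subset z_{4b})$ be a uniform chain of subspaces of $\mathbb F_q^{2s}$ with $\dim z_j=s+j$. For $J\subset[4b]$, let $P_J$ be conditional expectation given $z_J$.

Given $z_J$, two further members are either independent or a uniform nested pair in a subquotient. Write $[a]=(q^a-1)/(q-1)$. For a uniform nested pair of dimensions $a$ and $a+1$ in $\mathbb F_q^t$, the squared maximal correlation is
\[
\frac{q[a][t-a-1]}{[a+1][t-a]}\le\frac1q .
\]
This follows from the second eigenvalue $q^2[a-1][t-a-1]-1$ of the Grassmann graph \citep[Theorem 9.3.3]{bcn}. A larger gap in dimension can only decrease the correlation, as one sees by inserting an intermediate subspace. Hence $\|P_{J\cup i}P_{J\cup j}-P_J\|\le q^{-1/2}$ for $i\ne j$.

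Let $e(\alpha,\alpha')$ be the largest value of $\|P_{J\cup A}P_{J\cup A'}-P_J\|$ over disjoint $J,A,A'$ with $|A|=\alpha$ and $|A'|=\alpha'$. Inserting $P_{J\cup(A\setminus i)\cup A'}$ between the two factors gives $e(\alpha,\alpha')\le e(1,\alpha')+e(\alpha-1,\alpha')$. Since $e$ is symmetric,
\begin{equation}\label{eq:swap}
\|P_AP_{A'}-P_\emptyset\|\le|A||A'|q^{-1/2}\le\tfrac12
\end{equation}
for disjoint sets of size at most $2b$. Estimates of this kind are due to \citet{dd}.

\paragraph{Slow clocks.}
Let $P=R^2$, and index the members of a flag by $(j,a)\in[b]\times\{0,1,2,3\}$. For $x\in\Z_P^b$ put
\[
J(x)=\{(j,a):\operatorname{dist}(x_j/P,\ a/4+\Z)\le1/5\}.
\]
Then $|J(x)|\le2b$. Adding $\lfloor P/2\rfloor$ to all coordinates of $x$ produces a disjoint set. By \eqref{eq:swap}, the Markov operator $\E_xP_{J(x)}$ has spectral gap at least $1/4$.

The vertices of $B$ are the pairs $v=(z,x)$, and $S_v$ is the set of members of $z$. There are between $q^{s^2-j^2}$ and $4q^{s^2-j^2}$ subspaces of dimension $s+j$. So $q^{0.99s^2}\le N\le q^{1.2s^2}$, and each subspace belongs to a fraction at most $q^{-0.99s^2}\le N^{-4/5}$ of the sets $S_v$.

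Define a symmetric Markov kernel $Y$ on vertices. With probability $1/2$, add to $x$ a uniform vector of $I^b$, where $I=\{-(R-1)/2,\dots,(R-1)/2\}$. Otherwise, resample $z$ given $z_{J(x)}$.

Let $g$ be the indicator of a set of density $\alpha$, and let $\kappa$ be the probability that a stationary step changes $g$. Put $\bar g(z)=\E_xg(z,x)$. If $\Delta,\Delta'$ are independent and uniform in $I^b$, then $R\Delta+\Delta'$ is uniform in $\Z_P^b$. Following this path of $R+1$ steps gives $\E|g-\bar g|\le2(R+1)\kappa$. Consequently, $\E|\bar g(z)-\bar g(z')|\le CR\kappa$ when $z'$ is the resampled flag. Applying the spectral gap to the level sets of $\bar g$ yields $\E|\bar g-\alpha|\le CR\kappa$. Therefore $\kappa\ge c\alpha(1-\alpha)/R$.

\paragraph{Sparsification.}
Put $\delta=b^5$. Independently join each pair of distinct vertices by a Poisson number of edges with mean $\delta Y(v,v')$, much as in \citet{karger}. Expected degrees lie in $[\delta/3,\delta]$. A set of $a\le N/2$ vertices has expected boundary at least $c\delta a/R=cb^3a$, and there are at most $N^a$ such sets. Since $\log N=O(b^2\log b)$, Chernoff bounds give (\textit{i}) and (\textit{ii}) with probability tending to one.

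Call a rooted subtree \emph{fast} if each of the $b$ coordinates differs somewhere on it by more than $P/20$ from its value at the root. Consider a $Y$-walk indexed by a fixed tree with at most $Q$ edges. Given the types of the steps, the coordinates are independent. By Hoeffding's inequality, the walk is fast with probability at most
\[
\bigl(2Qe^{-R^2/(200Q)}\bigr)^b\le\exp(-cb^{8/3}).
\]
There are at most $4^t$ rooted shapes with $t$ edges. So the expected number of fast subtrees of $B$ with at most $Q$ edges is at most $QN(4\delta)^Q\exp(-cb^{8/3})$. This tends to zero, because $Q\log\delta=O(b^{7/3}\log b)$.

Fix an outcome with no such subtree. A walk of at most $Q$ steps has a spanning tree, so some coordinate $x_j$ stays within $P/20$ of its initial value. Initially $x_j/P$ is within $1/8$ of some $a/4$. Thus $(j,a)\in J(x)$ throughout, and that member of the flag never changes. This proves (\textit{iii}).\qed

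\subsection{Proof of Proposition~\ref{prop:level}}\label{app:level}

We write $\E_v$ and $\E_e$ for averages over the vertices and edges of $B$. We use three inequalities.

The logarithmic Sobolev inequality on the cube, $\operatorname{Ent}(\psi^2)\le\frac12\cN(\psi)$ \citep{gross}, implies for every function $Z$ that
\begin{equation}\label{eq:ls}
\E[\psi^2Z]\le\cN(\psi)+\E\psi^2\cdot\log\E e^Z .
\end{equation}
Suppose next that $U_v$ depends only on $\sigma|_{S_v}$. Each sign affects at most $N/M$ of these variables, so the generalized H\"older inequality of \citet{finner} gives
\begin{equation}\label{eq:finner}
\log\E\exp(M\,\E_vU_v)\le M\,\E_v\log\E e^{U_v}.
\end{equation}
Finally, suppose that $u:V(B)\to\R$ is positive on at most $3/4$ of the vertices and negative on at most $3/4$. Then
\begin{equation}\label{eq:cheeger}
\E_v\phi_{J'}(u)\le CR\,\E_e\phi_{RJ'}(\nabla u).
\end{equation}
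To prove this, we may scale so that $J'=1$. Property (\textit{ii}), applied to level sets, gives $\E_v\phi(u_\pm)\le CR\,\E_e|\nabla\phi(u_\pm)|$. Bound $|\nabla\phi(u_\pm)|$ by $|\nabla u|$ times the larger value of $\phi'(u_\pm)$ on the edge. For $t,t'\ge0$ we have $t\phi'(t')\le C_\eta\phi(t)+\eta\phi(t')$. Take $t=CR|\nabla u|$ and $\eta$ small. The last term can be absorbed because the degrees are comparable, and \eqref{eq:cheeger} follows.

Subtract a constant from $g$ so that its median on $V(G)$ is zero. Write $g_\sigma(v)=g(v,\sigma|_{S_v})$. Let $\Omega$ be the event that $g_\sigma$ and $g_{-\sigma}$ both satisfy the hypothesis of \eqref{eq:cheeger}. By \eqref{eq:finner} and Hoeffding's lemma, $\Pr(\Omega^c)\le4e^{-M/8}$.

Let $U$ be $J'g$ clipped to $[-\frac12,\frac12]$, so that $U^2$ and $|J'g-U|$ are both at most $\phi(J'g)$. Let $\bar U$ and $\mathsf v$ be the averages of $U$ and $U^2$ on $V(G)$, and put $X=\E_vU_\sigma-\bar U$. By \eqref{eq:finner},
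\[
\E e^{\pm MX}\le e^{M\mathsf v},\qquad\E e^{-M\E_vU_\sigma^2}\le e^{-M\mathsf v/2}.
\]
Since $e^{\phi(t)/4}\le\cosh t$, the Cauchy--Schwarz inequality shows that
\[
Z(\sigma)=\tfrac1{16}\phi(MX)-\tfrac M2\E_vU_\sigma^2\qquad\text{satisfies}\qquad\E e^Z\le1 .
\]
Also $Z\ge-M/8$. Now $a(\sigma)-\bar U/J'=X/J'+\E_v(J'g_\sigma-U_\sigma)/J'$. The second term has absolute value at most $\E_v\phi_{J'}(g_\sigma)$, and
\[
\phi_J(X/J')\le\frac\epsilon J\phi(MX)\le\frac{16\epsilon}JZ(\sigma)+8\,\E_v\phi_{J'}(g_\sigma).
\]
Do the same at $-\sigma$ and use $\phi(\sum_{i=1}^4t_i)\le4\sum_i\phi(t_i)$. On $\Omega$ we apply \eqref{eq:cheeger}, and on $\Omega^c$ we use $1/J'=\epsilon M/J$. For every $\sigma$ this gives
\[
\min\{\phi_J(a(\sigma)-a(-\sigma)),1/J'\}\le CR\,\Gamma(\sigma)+\frac{64\epsilon}J\bigl(Z(\sigma)+Z(-\sigma)+M\mathbf1_{\Omega^c}\bigr).
\]
Multiply by $\psi^2$ and apply \eqref{eq:ls} to $Z(\sigma)$, to $Z(-\sigma)$, and to $M\mathbf1_{\Omega^c}/16$.\qed

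\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{The network.}
Set $h=b^2$, $L=Q^h$, $K=L^2$ and $\epsilon=K^{-2}$. Then $K\le N^{1/20}$. Let $J_0=N^{C_1h}$ with $C_1$ a large integer, and put
\[
J_j'=\frac{J_j}{\epsilon M},\qquad J_{j+1}=RJ'_j,\qquad m_j=\lceil KJ_j/N\rceil .
\]
The $J_j$ decrease, and $J_h\ge N$.

A \emph{block} of depth $h$ is a single \emph{link} between two terminals. A block of depth $j<h$ has two terminals, its own sign vector $\sigma$, and a copy of $G$ whose edges are replaced by blocks of depth $j+1$. Each vertex of this copy has a \emph{gate} to each terminal. The open gates are those joining the first terminal to $H_\sigma$ and the second to $H_{-\sigma}$.

Take one block of depth $0$, with terminals $u_0,u_1$ and node set $\mathcal V$. Then $|\mathcal V|\le N^{Ch}$. Let $\omega$ collect all sign vectors. Give links length one and open gates length zero, and delete closed gates. By induction on depth, the distance from $u_0$ to $u_1$ is at least $L$ for every $\omega$.

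\paragraph{The clouds.}
Put $\lambda=\sqrt L$, and number the nodes and the connectors (links and gates). Node $u$ receives a long segment of the line $\{(t,2\lambda u,0)\}$. Connector $e$ receives an arc in the plane $t=2\lambda e$. The arc rises from one of its two lines to height $2\lambda$, runs horizontally, and descends to the other line. Remove from the middle of the horizontal part a gap of length $1$ for a link and $\lambda$ for a gate.

Each node now owns a tree. Distinct trees are at distance at least $\lambda$, except that trees joined by a link are at distance at least $1$. The drawing has diameter and total length at most $N^{Ch}$, with $C$ independent of $C_1$.

Place fixed particles along the trees with spacing $\eta$. A gate of depth $j$ has $m_j$ further particles. They are equally spaced in its gap when it is open, and they sit at one end of the gap when it is closed. Let $T=J_0^5$. For $q\in\{0,\dots,T-1\}^{\mathcal V\setminus u_1}$, place $q_u$ extra particles at a chosen point of the tree of $u$, and $T|\mathcal V|-\sum_uq_u$ on the tree of $u_1$. Call the resulting cloud $X(\omega,q)$.

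An extra particle can be relocated within a tree by shifting the particles in between, at squared cost $O(\eta\cdot\text{length})$. Choose $\eta=N^{-C_2h}$ so small that all such relocations are negligible below. Then $n\le N^{O(h)}=\exp(O(b^4\log b))$. Up to a constant factor, we have the following upper bounds on $W_2^2$.
\begin{enumerate}
\item Switching $g$ gates of depth $j$ costs $gm_jL$.
\item Sending one particle through each of $g$ open gates of depth $j$ costs $gL/m_j$, since each particle in these gates advances by one place.
\item Sending $s$ particles across a link costs $s$.
\end{enumerate}
On the other hand, transferring $J_0$ particles between $u_0$ and $u_1$ costs at least $J_0L$. Indeed, let $\varphi(u)$ be the network distance from $u_0$ to $u$, truncated at $L$. Extend $\varphi$ to be constant on trees and across open gates. Any two occupied positions satisfy $|\varphi(p)-\varphi(p')|\le|p-p'|^2$, and we can sum this over a matching.

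\paragraph{Fourier decomposition.}
Suppose that $W_2\le\|\Delta\Psi\|\le DW_2$ on these clouds. Let $F(\omega,q)=\mathsf T_{\sqrt{J_0L}}\Psi(X(\omega,q))$. As in \citet{kn}, we expand $F$ in characters, viewing $q$ as a uniform element of $\Z_T^{\mathcal V\setminus u_1}$. Represent a character by $f:\mathcal V\to(-\pi,\pi]$ with $f(u_1)=0$, and put $\psi_f(\omega)=\|\hat F(\omega,f)\|$.

For every $\omega$ and every integer transfer $\xi$ of total sum zero,
\begin{equation}\label{eq:parseval}
4\sum_f\psi_f(\omega)^2\sin^2\frac{\langle f,\xi\rangle}2=\E_q\|F(\omega,q+\xi)-F(\omega,q)\|^2 .
\end{equation}
Likewise, $\sum_f(\psi_f(\omega)-\psi_f(\omega'))^2\le\E_q\|F(\omega,q)-F(\omega',q)\|^2$. A transfer wraps around modulo $T$ with probability at most $\|\xi\|_1/T$, and $\|F\|^2\le4J_0L$. Since $T=J_0^5$, wrapping contributes $O(1)$ to each estimate below.

Call $f$ \emph{small} if $\max|f|\le1/(2N)$. Every other $f$ satisfies $1\le CN^2\sum_u\sin^2(f(u)/2)$. Apply \eqref{eq:parseval} to single-particle transfers between $u$ and $u_1$. If $C_1$ is large, we obtain
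\begin{equation}\label{eq:large}
\sum_{f\text{ not small}}\E\psi_f^2\le D^2N^{Ch}\le D^2J_0 .
\end{equation}

\paragraph{The recursion.}
Let $\omega$ be uniform, and let $I_0$ be the top block. Given $I_j$, with sign vector $\sigma$, let $I_{j+1}$ be the block on a uniform edge of $H_\sigma\cup H_{-\sigma}$. The probability of choosing a given block depends only on the signs of its strict ancestors. Let $\Delta_jf$ be the difference of $f$ between the terminals of $I_j$. With sums over small $f$, define
\[
\Phi_j=\sum_f\E\bigl[\psi_f^2\,\phi_{J_j}(\Delta_jf)\bigr]\quad(j\ge1),\qquad
\Phi_0=\sum_f\E\bigl[\psi_f^2\min\{\phi_{J_0}(\Delta_0f),1/J_0'\}\bigr].
\]
Let $e_+$ be the difference between $f$ at the first terminal of $I_j$ and its average on $H_\sigma$. Define $e_-$ in the same way for the second terminal and $H_{-\sigma}$. Note that $\phi_J(t)\le\min\{\phi_J(t),1/J'\}+J't^2$.

Apply Proposition~\ref{prop:level} to each block of depth $j<h$, conditionally on all other signs. We get $\Phi_j\le CR\,\Phi_{j+1}+C\sum_f(\mathrm I+\mathrm{II}+\mathrm{III}+\mathrm{IV})$, where
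\[
\mathrm I=J_j\E[\psi_f^2(e_+^2+e_-^2)],\quad
\mathrm{II}=\frac\epsilon{J_j}\E\,\cN_{I_j}(\psi_f),\quad
\mathrm{III}=J_j'\E[\psi_f^2(\Delta_jf)^2],\quad
\mathrm{IV}=e^{-M/16}\E\psi_f^2 .
\]
Here $\cN_{I_j}$ flips the signs of the block $I_j$, and III is absent for $j=0$. We bound the four sums in turn.

The number $Ne_\pm$ is the phase of the transfer that sends one particle through each of $N$ open gates, and $|Ne_\pm|\le1$. By \eqref{eq:parseval}, term I contributes at most
\[
CD^2J_jN^{-2}\cdot NL/m_j\le CD^2L/K .
\]
Flipping each sign of a block once switches $16bN$ gates in total. So II contributes at most $CD^2(\epsilon/J_j)bNm_jL\le CD^2bL/K$.

The terminals of $I_j$ are joined through two open gates of its parent. So III contributes at most $CD^2J_j'L/m_{j-1}\le CD^2RK^3NL/M^2$. Finally, IV contributes at most $4e^{-M/16}J_0L$. Each of the four bounds is $O(D^2)$.

For $|t|\le1$ we have $\phi_{J_h}(t)\le C\sum_{1\le s\le J_h}s^{-2}\sin^2(st/2)$. Sending $s$ particles across the link $I_h$ therefore gives $\Phi_h\le CD^2\log J_0$. Iterating the recursion,
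\[
\Phi_0\le(CR)^hD^2\log J_0 .
\]
Now apply \eqref{eq:parseval} to the transfer of $J_0$ particles between $u_0$ and $u_1$. Its right side is at least $J_0L/4$. By \eqref{eq:large}, its left side averages to at most $CJ_0(\Phi_0+D^2)$. Hence
\[
D^2\ge\frac{(Q/CR)^h}{C\log J_0}\ge\exp(cb^2\log b).\qed
\]

\section{Proofs for the Upper Bound}

\subsection{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

We first record standard facts about the splines. On the cube, those of one level are nonnegative, sum to one, and reproduce affine functions. They satisfy $\psi_u=\sum_{v\in V_k}P_{vu}\psi_v$ for $u\in V_{k-1}$, where $P\ge0$, $\sum_uP_{vu}=1$ and $\sum_uP_{vu}z_u=z_v$. Call $u$ a parent of $v$ if $P_{vu}>0$. Add a root $o$, with $z_o=0$ and $P_{vo}=1$ for $v\in V_0$.

For a function $\eta$ on $V\cup\{o\}$, put $(J\eta)_v=r_v^{-2}\sum_uP_{vu}(\eta_v-\eta_u)$. On the cube,
\[
UJ\eta=\sum_{v\in V_m}\eta_v\psi_v-\eta_o .
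\]
For $f:\R^d\to\R$, let $Jf$ use the values $f(z_v)$, and put $\|f\|_*=|\nabla f(0)|+\operatorname{Lip}\nabla f$. Taylor's formula gives $\|Jf\|_\infty\le C\|f\|_*$. It also shows that $UJf+f(0)-f$ is $O(4^{-m}\|f\|_*)$ on the cube, with gradient $O(2^{-m}\|f\|_*)$. Moreover, $\|Ua\|_*\lesssim\|a\|_\infty$.

Let $I_v=\{i:\psi_v(x_i)>0\}$ and $\kappa_v=|I_v|r_v^2$. Each row of $D_x$ has $O(m)$ nonzero entries, and
\begin{equation}\label{eq:D}
\|D_xF\|\lesssim\|F\|_\kappa,\qquad\|D_x-D_y\|_2\lesssim|x-y| .
\end{equation}

We now construct $T=I-S$. It suffices to show that, for each weight $w'$ with $|w'|=|w|$, some $T$ satisfies
\begin{equation}\label{eq:T}
\|TF\|_{w+w'}+\|D_xTF\|\lesssim\|D_xF\|,\qquad\|T\|_{w+w'}^2+\|D_x(I-T)\|^2\lesssim|w| .
\end{equation}
Indeed, these conditions with $w'$ omitted define a compact convex set of matrices. The function $\|T\|_{w'}^2$ is convex in $T$ and linear in $w'$. The minimax theorem then gives one $T$ in the set with $\|T\|_\infty\lesssim1$.

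Put $c=\min\{w+w',\kappa\}$. Form a connected graph on the root, the vertices with $I_v\ne\emptyset$, and the particles $i$, which are located at $z_i=x_i$. It has two kinds of edges.
\begin{itemize}[itemsep=0pt]
\item Each such $v$ is joined to its parents, with $(r_e,c_e,I_e)=(r_v,c_v,I_v)$.
\item Each $v\in V_m$ is joined to every $i\in I_v$, with $(r_e,c_e,I_e)=(2^{-m},4^{-m},\{i\})$.
\end{itemize}
Then $c_e\le|I_e|r_e^2$ and $\sum_ec_e\le C|w|$. Give $e$ conductance $s_e=c_e/r_e^4$, and let $\Pi$ be the orthogonal projection of $\ell_2(s)$ onto gradients. For any weighted graph on $N'$ vertices, the entrywise absolute value of $\Pi$ has norm $O(\log^2N')$ on $\ell_2(s)$ \citep[Theorem 1.5]{srs}. Therefore $\|\Pi A\|_s\lesssim\|A\|_s$ for every matrix $A$.

For $f=Ua$ and an oriented edge $e=(u,v)$, set
\[
(\alpha a)_e=\frac1{|I_e|}\sum_{i\in I_e}\nabla f(x_i)\cdot(z_v-z_u),\qquad(\beta a)_e=f(z_v)-f(z_u)-(\alpha a)_e .
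\]
Each particle lies in $O(m)$ sets $I_e$, so $\|\alpha F\|_s\lesssim\|D_xF\|$. By Taylor's formula $\|\beta_e\|_1\lesssim r_e^2$, so $\|\beta\|_s^2\lesssim|w|$.

Let $\eta$ have graph gradient $\Pi\alpha a$ and vanish at the root. Put $T'a=J\eta$ on the vertices with $I_v\neq\emptyset$, and zero elsewhere. Then
\[
\nabla UT'a(x_i)=\sum_{v\in V_m}(\eta_v-\eta_i)\nabla\psi_v(x_i).
\]
This identity and the definition of $J$ give $\|T'F\|_c+\|D_xT'F\|\le C\|\Pi\alpha F\|_s\lesssim\|D_xF\|$. The graph gradient of $\eta$ also equals that of $f$ minus $\Pi\beta a$. The two Taylor estimates above therefore give
\[
\|T'\|_c^2+\|D_x(I-T')\|^2\lesssim|w|+n4^{-m}+\|\Pi\beta\|_s^2\lesssim|w| .
\]
Obtain $T$ from $T'$ by replacing with zero the rows where $w+w'>\kappa$. Then $\|TF\|_{w+w'}\le\|T'F\|_c$. By \eqref{eq:D}, $\|D_x(T'-T)F\|\lesssim\|T'F\|_c$. This proves \eqref{eq:T}.\qed

\subsection{Duality and smoothing}\label{app:smooth}

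Put $\tau_0=N|V|$ and $h=\lceil c\sqrt{\log N/\log\log N}\rceil$, and define $K$ by $K^h=\tau_0N^4$. We choose $c$ last, so small that every factor $(\log N)^{Ch}$ arising below is at most $K$. Then $K=\exp(O(\sqrt{\log N\log\log N}))$.

By compactness, it suffices to prove Proposition~\ref{prop:cube} for a finite set of clouds. Squared Hilbert distances on that set form a closed convex cone. By separation, it is enough to find, for any nonzero nonnegative weights $\lambda^\pm$ on pairs of distinct clouds, a map with
\begin{equation}\label{eq:dual}
\sum\lambda^+\|\Delta\Psi\|^2\le K^{C}\sum\lambda^+W_2^2,\qquad\sum\lambda^-\|\Delta\Psi\|^2\ge K^{-C}\sum\lambda^-(W_2^2-N^{-2}).
\end{equation}
Label each pair optimally, and average over its two orders and all simultaneous permutations. The weights become symmetric and permutation invariant on a finite set $\mathcal X\subset([0,1]^d)^n$. Normalize so that $\sum\lambda^-=1$ and $\frac12\sum\lambda^+(x,y)|x-y|^2=1$.

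Choose an invariant probability $\pi>0$ that is at least one third of both $\sum_y\lambda^-(x,y)$ and $\frac12\sum_y\lambda^+(x,y)|x-y|^2$. Let $\mathcal L$ be the generator with rates $\lambda^+(x,y)/\pi(x)$, and let $R_t=(I-t\mathcal L)^{-1}$. These are reversible Markov kernels, and
\begin{equation}\label{eq:res}
R_T=\tfrac tTR_t+\bigl(1-\tfrac tT\bigr)R_tR_T\qquad(t<T).
\end{equation}
We write $\E$ for expectation under $\pi$. Under $\E_t$, the state $X$ has law $\pi$, the state $Y$ has law $R_t(X,\cdot)$, and $\Delta F=F(X)-F(Y)$. For Hilbert-valued $F$, the spectral theorem gives
\[
[F]^2:=\sup_{t>0}\frac1{2t}\E_t\|\Delta F\|^2=\frac12\sum\lambda^+(x,y)\|F(x)-F(y)\|^2 .
\]
Inside $[\,\cdot\,]$, arrays carry the Euclidean norm. We often use $[\sqrt{p+p'}]^2\le[\sqrt p]^2+[\sqrt{p'}]^2$.

Fix three negative powers of $N$, namely $t_*\gg\eps_1\gg\eps$, each small in terms of the previous ones. Errors caused by $\eps_1$ and $\eps$ are then smaller than all other terms, and we absorb them. The first lemma is a discrete form of the logarithmic estimate of \citet{moser}.

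\begin{lemma}\label{lem:cacc}
Let $p=R_T\mu+\eps$ with $0\le\mu\le1$. For every real function $g$ and every $t>0$,
\[
\frac1t\E_t\Bigl[(\Delta(g\sqrt p))^2+\frac{(\Delta(gp))^2}{p(X)+p(Y)}\Bigr]\lesssim\frac1t\E_t[(\Delta g)^2p(X)]+\frac1T\E[g^2p].
\]
\end{lemma}
\begin{proof}
The case $t>T/2$ is immediate. Otherwise, \eqref{eq:res} gives $R_tp-p\le2tp/T$. Multiply by $g^2\varrho$, where $\varrho=\log(2/p)\in[0,\varrho_*]$ and $\varrho_*\lesssim1$, and symmetrize the expectation. A pair of states with values $p\le p'$ contributes
\[
(g^2\varrho-g'^2\varrho')(p'-p)\ge\frac{g^2(p'-p)^2}{2p'}-3\varrho_*^2p'(g-g')^2 .
\]
Each term on the left side of the lemma is at most $2g^2(p'-p)^2/p'+2p'(g-g')^2$.
\end{proof}

Below, $\theta$ ranges over the numbers $\pm2^{-j}$ with $j\ge0$ and $2^{-j}\ge\eps_1$.

\begin{lemma}\label{lem:split}
Let $H(x)$ be a matrix with $N^{O(1)}$ entries and $\|H\|_\infty\le1$. Let $c(x)\le N^{O(1)}$ be a weight, and suppose $\beta\ge\E\|H\|_c^2+T[\sqrt c]^2+t_*/2$. There are functions $p_{v\theta u}\ge0$ such that, with $\rho_{v\theta u}=c_v\theta^2p_{v\theta u}$,
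\[
\sum_\theta\theta p_{v\theta u}=(R_TH)_{vu},\qquad\sum_{\theta,u}p_{v\theta u}\le2,\qquad\E\sum\rho\le C\beta,\qquad[\sqrt\rho]^2\lesssim\beta/T .
\]
If $c$ is constant, then also $\E_t\|\Delta R_TH\|_c^2\lesssim t\beta/T$.
\end{lemma}
\begin{proof}
Let $\theta_v$ be the least allowed value that is at least $\|H_v\|_1$ and positive. Put $\mu_{v\theta u}=|H_{vu}|/\theta_v$ if $\theta=\theta_v\operatorname{sgn}H_{vu}$, and zero otherwise. Let $p=R_T\mu+\eps$. The terms $\eps$ cancel in the first identity. We have $\sum_{\theta,u}\theta^2\mu_{v\theta u}\le2\|H_v\|_1^2+4\eps_1^2$ and $c_v(X)\le2c_v(Y)+2(\Delta\sqrt{c_v})^2$, which bound $\E\sum\rho$. Now apply Lemma~\ref{lem:cacc} with $g=\theta\sqrt{c_v}$ and sum. The last claim follows from the second term in that lemma, by Cauchy--Schwarz in each row.
\end{proof}

Given weights $c^i$ and matrices $S_i$, let $G_i(x)$ be $\sqrt KD_x$ stacked on $\operatorname{diag}\sqrt{c^i(x)}$. Thus $\|G_iF\|^2=K\|D_xF\|^2+\|F\|_{c^i}^2$. For $l<i$ put $A_{li}=(I-S_{l+1})\cdots(I-S_{i-1})S_i$. If $S_0=I$, telescoping gives $S_i=\sum_{l<i}S_lA_{li}$.

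\begin{lemma}\label{lem:hier}
There are $\Lambda_0,\Lambda\lesssim1$ and permutation-invariant functions $c^i\ge N^{-4}/|V|$ and $S_i$, for $0\le i\le h$, with $c^0\equiv N$ and $S_0=I$. They have the following properties, where $\tau_i=\tau_0(\Lambda/K)^i$ and $L_i=K\Lambda^{i+1}$.
\begin{enumerate}
\item $\E|c^i|\le\tau_i$, $[G_i]^2\le L_i$, and $\|G_i\|_2^2\le L_i\tau_0$ everywhere.
\item $1+\|S_i\|_\infty\le\Lambda_0$ and $\|D_xS_iF\|\le\Lambda_0\|F\|_{c^i}$. For $i\ge1$, $\|G_{i-1}(I-S_i)F\|\le\Lambda_0\|G_iF\|$.
\item For $i\ge1$, $\E\|G_{i-1}S_i\|^2\le\Lambda_0\tau_{i-1}$ and $\E_t\|G_{i-1}(X)\Delta S_i\|^2\le\Lambda_0tKL_{i-1}$.
\item For $l<i$ there are invariant $p^{li}_{v\theta u}\ge0$ with $\sum_{\theta,u}p^{li}_{v\theta u}\lesssim\Lambda_0^{i-l}$. The matrix $\tilde A_{li}=\sum_\theta\theta p^{li}_{\cdot\theta\cdot}$ satisfies $\E\|\tilde A_{li}-A_{li}\|_\infty^2\le N^Ct_*$. The numbers $\rho^{li}_{v\theta u}=c_v^l\theta^2p^{li}_{v\theta u}$ satisfy $\sum_{l,v,\theta}\rho^{li}_{v\theta u}\le K^2c_u^i$ and $\sum_l[\sqrt{\rho^{li}}]^2\le K^2L_{i-1}$.
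\end{enumerate}
\end{lemma}
\begin{proof}
The case $i=0$ follows from \eqref{eq:D}. For the inductive step, abbreviate $G=G_{i-1}$, $\tau=\tau_{i-1}$ and $L=L_{i-1}$, and put $T=\tau/(KL)$. Let $S(x)$ be given by Proposition~\ref{prop:flat} with $w=c^{i-1}(x)/K$, chosen to depend only on the cloud. Define $S_i=R_TS$. No implied constant below depends on $\Lambda$.

\emph{Two error weights.} Put $\gamma_u(x)=\sum_a\|(D_xS)_a\|_1|(D_xS)_{au}|$. Cauchy--Schwarz gives $\|D_xSF\|\le\|F\|_\gamma$, and $|\gamma|\lesssim|c^{i-1}|/K$.

Let $\hat G$ be $G$ rounded toward zero to multiples $\varsigma$ of $\eps_1$. Let $\mu=(I+|S|)/\Lambda'$, where $\Lambda'\lesssim1$ makes all row sums at most one. Define
\[
\delta_u(x)=\sum_{a,v,\varsigma}(G_{av}(x)-\varsigma)^2\bigl(R_T(\mathbf1_{\hat G_{av}=\varsigma}\,\mu_{vu})(x)+\eps\bigr).
\]
Then $\E|\delta|\le CTL=C\tau/K$, and Lemma~\ref{lem:cacc} gives $[\sqrt\delta]^2\lesssim L$. Put $c'=N^{-4}/|V|+R_T\gamma+\delta$. Applying the same lemma with constant $g$ to a rescaling of $\gamma$, we obtain
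\begin{equation}\label{eq:cprime}
\E|c'|\lesssim\tau/K,\qquad[\sqrt{c'}]^2\lesssim L .
\end{equation}
Rows of $G$ have $O(m)$ nonzero entries. Hence, for $B\in\{I,S,I-S\}$, Cauchy--Schwarz gives
\begin{equation}\label{eq:comm}
\sum_yR_T(x,y)\|(G(x)-G(y))B(y)F\|^2\lesssim\|F\|_{c'(x)}^2 .
\end{equation}

\emph{Property (ii).} Proposition~\ref{prop:flat} gives
\[
\|G(y)(I-S(y))F\|\lesssim\sqrt K\|D_yF\|\le\sqrt K\|D_xF\|+\|(G(x)-G(y))F\| .
\]
Average over $y\sim R_T(x,\cdot)$ and use \eqref{eq:comm}. This proves the last inequality in (\textit{ii}) for every $c^i\ge c'$. The bound on $D_xS_iF$ follows in the same way from $\|D_yS(y)F\|\le\|F\|_{\gamma(y)}$.

\emph{Property (iii).} We have $\E\|GS\|^2\lesssim\tau$, so \eqref{eq:comm} with $F=I$ gives the first bound. For the second, write $GS_i=R_T(\hat GS)+E$, where
\[
E_{au}=\sum_{v,\varsigma}(G_{av}-\varsigma)\,R_T(\mathbf1_{\hat G_{av}=\varsigma}\,S_{vu}).
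\]
After rescaling, Lemma~\ref{lem:split} gives $\E_t\|\Delta R_T(\hat GS)\|^2\lesssim t\tau/T=tKL$.

Split $S$ into positive and negative parts. Then row $a$ of $E/\Lambda'$ is a signed sum of terms $gp$ as in Lemma~\ref{lem:cacc}, with $g=G_{av}-\varsigma$. A term with $g(X)\ne0$ or $g(Y)\ne0$ has either $\varsigma\ne0$, or $v$ in the support of $G_a(X)$ or $G_a(Y)$. The sum of $p(X)+p(Y)$ over these terms is therefore $O(m)$. Cauchy--Schwarz and Lemma~\ref{lem:cacc} give
\[
\E_t\|\Delta E\|^2\lesssim t(L+\E|\delta|/T)\lesssim tL .
\]
Finally, $G(X)\Delta S_i=\Delta(GS_i)-(\Delta G)S_i(Y)$, and the last term has norm $\lesssim\|\Delta G\|_2$. This proves (\textit{iii}) and fixes $\Lambda_0$.

\emph{Property (iv).} Let $A=A_{li}/\Lambda_0^{i-l}$. Expand $\Delta A$ by changing one factor at a time. Use (\textit{ii}) for the factors to its left, (\textit{iii}) for the changed factor, and $\|FB\|\le\|F\|\|B\|_\infty$ for those to its right. We get
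\[
\|A\|_\infty\le1,\qquad\E\|A\|_{c^l}^2\le\tau,\qquad\E_t\|\Delta A\|^2_{c^l(X)}\le h^2tKL .
\]
Let $t_j=2^{-j}T$, stopping at the first $k$ with $t_k\le t_*$. By \eqref{eq:res},
\[
R_{t_k}A=\sum_{j=0}^kR_{t_j}H_j,\qquad H_0=A,\quad H_j=\tfrac12(A-R_{2t_j}A).
\]
Here $\|H_j\|_\infty\le1$ and $\E\|H_j\|_{c^l}^2\lesssim t_jKL$. Apply Lemma~\ref{lem:split} to each $H_j$ with weight $c^l$ and time $t_j$. Add the results and multiply by $\Lambda_0^{i-l}$ to define $p^{li}$.

Then $\tilde A_{li}=R_{t_k}A_{li}$, and the stated error bound follows from the lower bound on $c^l$. Since $k\lesssim1$, our choice of $h$ gives $\sum_l\E\sum\rho^{li}\le K\tau$ and $\sum_l[\sqrt{\rho^{li}}]^2\le K^2L$. Define
\[
c_u^i=c_u'+K^{-2}\sum_{l,v,\theta}\rho^{li}_{v\theta u}.
\]

\emph{Property (i).} By \eqref{eq:cprime} and \eqref{eq:D}, $\E|c^i|\lesssim\tau/K$ and $[G_i]^2\lesssim L$. The definitions give $\|G_i\|_2^2\lesssim L\tau_0$ everywhere. So (\textit{i}) holds for a sufficiently large $\Lambda\lesssim1$. Every construction above commutes with permutations of the particles.
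\end{proof}

\subsection{Proof of Proposition~\ref{prop:cube}}\label{app:sample}

\paragraph{Random test functions.}
At each state we define measures $\nu_u^i$ on $N^{-1}\Z^V$, of total mass $c_u^i$. Let $\nu_u^0$ be concentrated at $\mathbf e_u/N$. For $i\ge1$ put
\[
\Gamma_u^i=\sum_{l<i}\sum_{v,\theta}\theta^2p^{li}_{v\theta u}\,(z\mapsto z/\theta)_\#\nu_v^l .
\]
Its mass is at most $K^2c_u^i$. Let $\nu_u^i/c_u^i$ be the law of the sum of the points of a Poisson process with intensity $\Gamma_u^i/c_u^i$. Put $\nu^i=\sum_u\nu_u^i$ and $\nu=\sum_i\nu^i$.

Choose $\Lambda_1\lesssim1$ with $\sum_{\theta,u}p^{li}_{v\theta u}\le\Lambda_1^{i-l}$. We repeatedly use the implication
\begin{equation}\label{eq:rec}
X_i\le Y+C\sum_{l<i}\Lambda_1^{i-l}X_l\ \text{ for all }i\quad\Longrightarrow\quad X_i\le KY .
\end{equation}

The matrix $\Phi_i$ with columns $\int z\,d\nu_u^i$ satisfies $\Phi_i=\sum_l\Phi_l\tilde A_{li}$. Compare this with $S_i=\sum_lS_lA_{li}$. If $t_*$ is small, then
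\[
e(x)=\sum_{i,u}\|(\Phi_i-S_i)\mathbf e_u\|_1^2/c_u^i\qquad\text{satisfies}\qquad\E e\le N^{-10}.
\]

For $\lambda\in[0,1]$, define the permutation-invariant map
\[
\Psi(x)(z,\lambda)=\sqrt{\nu_x(z)}\,\exp\Bigl(\mathrm i\lambda\sum_jUz(x_j)\Bigr).
\]
Given a pair $x,y$, define $\xi$ by $\langle a,\xi\rangle=\sum_j(Ua(y_j)-Ua(x_j))$. Put $\mathsf F=\int\min\{1,\langle z,\xi\rangle^2\}\,d\nu_x$. Then
\begin{equation}\label{eq:F}
c\,\mathsf F\le\|\Psi(x)-\Psi(y)\|^2\le2\|\sqrt{\nu_x}-\sqrt{\nu_y}\|^2+8\mathsf F .
\end{equation}

\paragraph{The first inequality in \eqref{eq:dual}.}
The Hellinger distance between two Poisson processes is at most the distance between the square roots of their intensities. Consequently,
\[
\|\Delta\sqrt{\nu_u^i}\|\le(1+K)|\Delta\sqrt{c_u^i}|+\|\Delta\sqrt{\Gamma_u^i}\| .
\]
The measure $\Gamma_u^i$ is a mixture of images of the laws $\nu_v^l/c_v^l$, with masses $\rho^{li}_{v\theta u}$. Also $\sqrt{c_v^l}\,\|\Delta\sqrt{\nu_v^l/c_v^l}\|\le2\|\Delta\sqrt{\nu_v^l}\|$. Hence $X_i=\sum_u[\sqrt{\nu_u^i}]^2$ satisfies \eqref{eq:rec} with $Y=K^C$, and so $[\sqrt\nu]^2\le K^C$.

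By Taylor's formula, $\xi=\xi'+\zeta$ with $\xi'=D_x^\top(y-x)$ and $\|\zeta\|_1\lesssim|x-y|^2$. For each $v$, the integrals $\int|z_v|\,d\nu^i$ satisfy \eqref{eq:rec} with $Y=1$. The variance formula for Poisson sums gives
\[
\int\langle z,\xi'\rangle^2d\nu^i\le\sum_u\frac{(\Phi_i^\top\xi')_u^2}{c_u^i}+\sum_{l<i}\Lambda_1^{i-l}\int\langle z,\xi'\rangle^2d\nu^l .
\]
By the dual form of Lemma~\ref{lem:hier}(\textit{ii}), the first sum is $\lesssim(1+Ne(x))|x-y|^2$. Since $\min\{1,(t+t')^2\}\le2t^2+2|t'|$, it follows that
\[
\mathsf F\le K^C(1+Ne(x))|x-y|^2 .
\]
Our choice of $\pi$ and \eqref{eq:F} now give $[\Psi]^2\le K^C$.

\paragraph{The second inequality in \eqref{eq:dual}.}
Let $x,y$ be optimally labeled, put $w=|x-y|$, and evaluate everything at $x$. Let $H_i=\int\phi(\langle z,\xi\rangle)\,d\nu^i$. Since $\|\xi\|_\infty\le N$, we have $H_0\le\mathsf F$.

Split each Poisson sum according to whether $t=\langle z,\xi\rangle$ has $|t|\le1$. Use the second moment for the small jumps and the first moment for the others. Since $\Gamma_u^i$ has mass at most $K^2c_u^i$,
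\[
\int\phi(t)\,d\nu_u^i\le CK^2\int\min\{1,t^2\}\,d\Gamma_u^i+C\int\phi(t)\,d\Gamma_u^i .
\]
Both integrands $k$ satisfy $\theta^2k(t/\theta)\le k(t)$. So \eqref{eq:rec} gives $H_i\le K^C\mathsf F$. By Jensen's inequality,
\[
H:=\sum_{i,u}c_u^i\,\phi\bigl((S_i^\top\xi)_u/c_u^i\bigr)\le K^C\mathsf F+2N^2e(x).
\]

We now choose a test function with Lipschitz gradient; compare \citet{bb}. By optimality of the labeling, some convex function $\varphi$ has $y_j\in\partial\varphi(x_j)$ for all $j$. The field $u\mapsto u-(I+\partial\varphi)^{-1}(2u)$ is a $1$-Lipschitz gradient $\nabla f$. It equals $(y_j-x_j)/2$ at the midpoint of $x_j$ and $y_j$. Hence
\[
f(y_j)-f(x_j)\ge|y_j-x_j|^2/4,\qquad|\nabla f(x_j)|\le|y_j-x_j| .
\]
Thus $a=Jf$ satisfies
\[
\|a\|_\infty\le C,\qquad\langle a,\xi\rangle\ge w^2/4-CN^{-7},\qquad\|G_ha\|^2\le CK(w^2+N^{-6})+C|c^h| .
\]
Write $a=\sum_iS_ia_i$ with $a_i=(I-S_{i+1})\cdots(I-S_h)a$. Lemma~\ref{lem:hier}(\textit{ii}) gives $\|a_i\|_\infty\le K$ and $\sum_i\|a_i\|_{c^i}^2\le K\|G_ha\|^2$. Separate the coordinates with $|(S_i^\top\xi)_u|\le c_u^i$ from the rest. We obtain
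\[
\langle a,\xi\rangle\le2KH+\sqrt{2KH}\,\|G_ha\|,\qquad\text{and so}\qquad w^2\le K^CH+|c^h|+CN^{-6}.
\]
Average with respect to $\lambda^-$, and use $\E|c^h|\le\tau_h\le KN^{-4}$ together with \eqref{eq:F}. This proves \eqref{eq:dual}.\qed

\subsection{Removing the scale restriction}\label{app:glue}

Write $\Theta=\exp(C\sqrt{\log n\log\log n})$, and assume that $n$ is large. It suffices to construct Hilbert-valued maps whose increments are at most $(\log n)^CW_2$ and at least $W_2/\Theta$. In the infinite direct sums below, we subtract the value at a base point.

\paragraph{Clouds.}
For $s\in2^\Z$ put $R=n^5s$ and $\lambda=s/n^3$. For a tuple $x$ of at most $n$ points, define the sum-of-norms clustering map \citep{hock}
\[
\pi(x)=\operatorname*{argmin}_y\ \tfrac12|y-x|^2+\lambda\sum_{i<j}|y_i-y_j| .
\]
It is equivariant, preserves the barycenter, and satisfies $|\pi(x)-x|\le s/n$.

It also merges points with $|x_i-x_j|<2\lambda$. Indeed, suppose that $y_i\neq y_j$. Pair the difference of their optimality conditions with the unit vector along $y_i-y_j$. Monotonicity of the subdifferential gives $|x_i-x_j|\ge2\lambda$. Near $x$, therefore, $\pi$ is a $1$-Lipschitz function of the projection onto tuples that are constant on the components of the graph $\{|x_i-x_j|\le\lambda\}$.

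Rescale Proposition~\ref{prop:cube}, with $N=n^C$, to obtain $1$-Lipschitz maps $\Psi_{s,k}$ on $k$-point clouds in $[-2R,2R]^d$. They vanish at the zero cloud and satisfy $\|\Delta\Psi_{s,k}\|^2\ge\Theta^{-2}(W_2^2-s^2/n^2)$. Give different $k$ orthogonal ranges.

For $z\in\R^d$, let $I$ index the points of $x$ in the cube $z+[0,R)^d$, and let $\bar x_I$ be their barycenter. Let $\chi$ be the piecewise linear function of the distance from $x$ to the boundary of this cube that equals $0$ up to $s$ and $1$ from $2s$ on. Define
\[
F_s(x)(z)=\chi\cdot\mathsf T_s\Psi_{s,|I|}\bigl(\pi(x_I-\bar x_I)\bigr),
\]
as an element of $L^2(dz/R^d)$.

Move $x$ with velocity $v$. Let $P_r$ project onto tuples that are constant on the components of the graph $\{|x_i-x_j|\le r\}$. Where $\chi>0$, no $\lambda$-component crosses the boundary of the cube, and $I$ lies in a single $\sqrt dR$-component. So the derivative of the second factor contributes at most $|(P_\lambda-P_{\sqrt dR})v|^2$ after integration in $z$. These projections are nested, so the sum over $s$ is $O(\log n)|v|^2$.

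The derivative of $\chi$ contributes at most $C(ns/R)|v|^2$. It contributes only when some distance $|x_i-x_j|$ lies in $[\lambda,\sqrt dR]$, which happens for $O(n^2\log n)$ scales. Hence $\bigoplus_sF_s$ is $O(\sqrt{\log n})$-Lipschitz. We append the $1$-Lipschitz map that sorts the projections of $x$ onto a uniform random direction.

For the lower bound, label $x,y$ optimally and let $s\le w=|x-y|<2s$. Shift a grid of mesh $R$ at random. With probability at least $1/2$, all points of $x$ are at distance at least $n^3s$ from its walls. For such a shift, matched points share a cell and all cutoffs equal one. Moreover,
\[
w^2=\sigma^2+\sum_I|I|\,|\bar x_I-\bar y_I|^2,\qquad\sigma^2=\sum_IW_2(x_I-\bar x_I,\,y_I-\bar y_I)^2 .
\]
If $\sigma\ge cw$ for every such shift, then $\|F_s(x)-F_s(y)\|\ge c'w/\Theta$.

Otherwise, fix a shift with $\sigma<cw$. Obtain $y'$ from $x$ by translating each cell's points by $\bar y_I-\bar x_I$, so that $W_2(y,y')\le\sigma$. Points in different cells are at least $n^3s$ apart. Outside a set of directions of measure $O(1/n)$, the projections of $x$ and $y'$ therefore have the same order. The sorted projections then separate $x$ from $y'$ by at least $w/(2\sqrt d)$. If $c$ is small, they separate $x$ from $y$ by at least $w/(4\sqrt d)$. This proves the upper bound for $\cC_n^d$.

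\paragraph{Diagrams.}
Pad each diagram to $2n$ points with points on the diagonal. Let $\Psi$ denote $1$-Lipschitz embeddings of distortion $\Theta$ for clouds of $n^{O(1)}$ points in a fixed dimension. Take $\xi$ uniform in $[1,2]$, and read $e^{\mathrm i\xi b}$ coordinatewise. For $w\le\rho$ and any real $u$,
\begin{equation}\label{eq:circle}
\rho\,|e^{\mathrm i\xi u/\rho}-1|\ge\tfrac12\min\{|u|,w\}\quad\text{outside an event of probability }Cw/\rho .
\end{equation}
We use two kinds of features, both in $L^2(d\xi)$.

Let $\chi_j$ be the tent function on $[2^{j-1},2^{j+1}]$ with peak value $2^j$ at $2^j$. The map
\[
\vartheta(b,\ell)=\Bigl(\ell,\ \sum_{j\text{ even}}\chi_j(\ell)e^{\mathrm i\xi b/2^j},\ \sum_{j\text{ odd}}\chi_j(\ell)e^{\mathrm i\xi b/2^j}\Bigr)
\]
is $C$-Lipschitz and sends the diagonal to zero. The first feature is $\Psi$ of the image cloud.

For $s\in2^\Z$ put $\rho=n^6s$ and $\epsilon=s/n^2$, and define
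\[
\vartheta_s(b,\ell)=\bigl(\min\{(\ell-2\epsilon)_+,2\rho\},\ \min\{\rho,(2\rho-\ell)_+\}\,e^{\mathrm i\xi b/\rho}\bigr).
\]
Points with $\ell\le2\epsilon$ land on a torus. Add a fixed grid of $n^{O(1)}$ particles on this torus. We make it so fine that an extra particle can be relocated anywhere on the torus at distance at most $s/n^4$.

Independently keep each image point with probability $\min\{1,(\ell/\epsilon-1)_+\}$, and move the others to a fixed point of the torus. Let $F'_s$ be the expectation of $\Psi$ of the resulting cloud. This does not depend on the padding. Its derivative is at most $C$ times the norm of the velocities of the points with $\epsilon\le\ell\le3\rho$. Each point satisfies this for $O(\log n)$ scales, so $\bigoplus_sF_s'$ is $O(\sqrt{\log n})$-Lipschitz. Also, $F_s'$ is within $2s/n^3$ of its value when all points are kept.

Now let $s\le w=W_2(X,Y)<2s$. Join off-diagonal points of $X\cup Y$ that are within distance $w$. Call a component \emph{high} if it contains a point with $\ell\ge n^4w$, and \emph{low} otherwise. An optimal matching respects components, so $w^2=w_{\rm high}^2+w_{\rm low}^2$, where the two terms are the squared distances between the high parts and between the low parts.

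By \eqref{eq:circle} and a union bound, with probability at least $1/2$ all pairs of points satisfy
\begin{align*}
|\vartheta(z)-\vartheta(z')|&\ge c\min\{|z-z'|,w\}&&\text{if $z$ is high},\\
|\vartheta_s(z)-\vartheta_s(z')|&\ge c\min\{|z-z'|,w\}-2\epsilon&&\text{if $z$ is low}.
\end{align*}
The image of a high point is at distance at least $w$ from zero. The image of a low point is at distance at least $\ell-2\epsilon$ from the torus.

A matching of the image clouds with cost below $c'w$ thus induces a matching of the high parts in the first case, and of the low parts in the second. The image distances are consequently at least $c'w_{\rm high}$ and $c'w_{\rm low}-C\sqrt n\,\epsilon$, respectively. One of $w_{\rm high}$ and $w_{\rm low}$ is at least $w/2$, so the features separate $X$ and $Y$ by at least $c'w/\Theta$. This completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
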